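# Age of Information Sets the Minimax Tracking Error of Semi-Asynchronous Online Distributed Optimization, and Age-Optimal Schedules Miss It

Claude

*Autonomous unpublished manuscript*

***Abstract*—A server tracks the minimizer of a weighted sum of time-varying $\mu$-strongly convex losses held by $N$ devices. The devices need random times to compute, and at most $K$ of them upload per slot. The global loss drifts by at most $\Delta$ per slot, while the local losses may change abruptly within a heterogeneity bound $\zeta$. Such systems are often scheduled by minimizing the age of information (AoI). We determine what the best scheduler and the best aggregation rule can achieve together. As $\Delta\to0$, the minimax mean-square tracking error is $\sqrt{2\Delta\zeta^2A/\mu^3}$, where $A$ is explicit and is within a factor of two of the optimal AoI weighted by the *squared* loss weights $w_n^2$. The formula holds up to absolute constants whenever $K\max_nw_n\le1/2$, and its constant becomes exact as $K\to\infty$ and $K\max_nw_n\to0$. It is attained by a scheduler that converts policy-dependent device readiness into exactly i.i.d. participation. Although the optimal age determines the optimal error, the schedules that minimize age do not attain it. With equal weights and fast devices, keeping the age within a factor $1+\varepsilon$ of its minimum multiplies the best achievable error by $\Theta(\varepsilon^{-1/4})$, for $(K/N)^2\le\varepsilon\le1$. With random computation times, serving the oldest ready devices loses a factor exponential in $N/K$, whatever aggregation rule is used.**

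***Index Terms*—Online distributed optimization, semi-asynchronous aggregation, age of information, minimax tracking error, aliasing.**

## I. Introduction

In semi-asynchronous federated learning (FL), a server updates its model from a few devices that have finished computing, while the other devices keep working [2], [3]. When data arrive as a stream, the losses change during this process and the server must follow a moving optimum. The scheduler then decides both how old the server's information is and which local losses are ever observed.

Wang *et al.* [1] formulated this problem for devices with random computation times and a limited number of uplinks. They bounded the optimality gap of one aggregation rule, observed that the bound grows with the update delays, and designed a scheduler, AIMWeL, that minimizes the age of information (AoI) [4] under long-term weight limits.

Two issues remain. First, an upper bound for one rule cannot show that age is the quantity that limits performance, nor how the ages of different devices should be weighted. Second, the gradient alignment assumption in [1] forces all local losses to have the same minimizer (see Remark 1). It therefore excludes the case in which the choice of device matters most.

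This leads to our question: *What is the smallest tracking error achievable by any scheduler and any aggregation rule when the devices disagree, and does minimizing AoI achieve it?* There are three difficulties. 1) A device can be selected only after it finishes computing, so its availability depends on earlier scheduling decisions. 2) The gradients are exact. A lower bound must obtain all its uncertainty from unobserved local losses, whose weighted sum has to drift slowly. 3) The lower bound must cover schedulers that adapt to the data.

Our contributions are as follows.

- We characterize the minimax tracking error for small drift (Theorem 1). The network enters through one number $A$, which is within a factor of two of an optimal weighted AoI (Corollary 1). The leading term does not depend on the condition number. Its constant is sharp in large networks, and for every $K<N$ in symmetric networks of fast devices.
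- We attain this error with the Whitened Importance-Sampling Policy (WISP). It randomizes the waiting time of ready devices so that the scheduled sets are exactly independent and identically distributed (i.i.d.).
- We determine the trade-off between age and accuracy in symmetric networks (Theorem 2). A relative excess age of at most $\varepsilon$ costs a factor $\Theta(\varepsilon^{-1/4})$. Low age forces nearly periodic sampling, under which an oscillation of the local losses is hard to distinguish from a movement of the optimum.

Section II reviews related work, and Section III gives the model. Section IV establishes the minimax error. Section V treats age-optimal scheduling, and Section VI concludes.

## II. Related Work

### A. Age-Based Scheduling

Age has been used as a scheduling objective for FL in [1] and [5]. Kadota *et al.* [6] bounded the AoI from below in terms of delivery rates and showed that stationary randomized policies are 2-optimal. Our program (2) has the form of their rate allocation problem, which also appears as a relaxation in [1]. We show that it gives the optimal tracking error itself. For a single Wiener source sampled independently of its values, estimation error equals age [7]. There, regular sampling helps. In our problem it hurts.

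### B. Optimization under Drift

Besbes *et al.* [8] established the $\sqrt\Delta$ rate for strongly convex losses with exogenous gradient noise. Tracking bounds for stochastic gradient methods appear in [9], and for FL with random participation and a random-walk minimizer in [10]. The exponent in Theorem 1 is therefore familiar. Here, however, the noise is created by the scheduler, and we determine its smallest possible effect over all schedulers. Dorn *et al.* [11] study client-specific averaging windows under drift, and aliasing of oscillating clients appears in their risk formulas. Theorem 2 concerns all aggregation rules and all schedules that meet an age budget.

### C. Delayed and Asynchronous Optimization

Static and dynamic regret under delayed feedback are studied in [12], [13], where the delays are given and every loss is eventually reported. Optimal time complexities for heterogeneous workers and a fixed objective are given in [14]. In our setting the objective moves, the delays are controlled, and most local losses are never reported.

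### D. Sampling and Estimation Techniques

We use inverse-probability weighting [15], which also underlies optimal client sampling [16], together with random contention resolution [17] and perturbed-iterate analysis [18]. The weakness of periodic sampling against periodic signals, and randomization as its remedy, are classical [19], [20]. Our lower bounds follow Pinsker's idea of using a Gaussian prior that concentrates on the constraint set [21].

## III. Online Distributed Optimization with Semi-Asynchronous Aggregation

### A. Loss Functions

In slot $t\in\{1,\dots,T\}$, device $n\in\{1,\dots,N\}$ has a loss $f_t^n:\mathbb R^d\to\mathbb R$. The global loss is $f_t=\sum_nw_nf_t^n$, where $w_n>0$ and $\sum_nw_n=1$. Let $x_t^\star$ be its minimizer and $f_t^\star=f_t(x_t^\star)$. The losses are fixed in advance. They are *admissible* if they satisfy the following.

**Assumption 1.** Every $f_t^n$ is $\mu$-strongly convex and $L$-smooth.

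**Assumption 2.** $\|\nabla f_t^n(x_t^\star)\|\le\zeta$ for all $n,t$, where $\zeta>0$.

**Assumption 3.** $|f_{t+1}(x)-f_t(x)|\le\Delta$ for all $t$ and all $x$ in the convex hull of $x_1^\star,\dots,x_T^\star$.

**Assumption 4.** $\|x_t^\star\|\le\Gamma\zeta/\mu$ and $|f_t^\star|\le\Gamma\zeta^2/\mu$ for a constant $\Gamma\ge1$.

Assumptions 1 and 2 are those of [1]. Assumption 3 measures drift on the hull of the minimizers, as in [8]. It is implied by the drift bound of [1], which is imposed on all of $\mathbb R^d$ and is treated in Proposition 1. As in [1], only the *global* loss has to vary slowly. The constant $\Gamma$ does not appear in our bounds.

**Remark 1.** *(Gradient Alignment)* We do not use the condition $\langle\nabla f_t^n(x),\nabla f_t(x)\rangle\ge\epsilon\|\nabla f_t(x)\|^2$ of [1], because it forces $g=\nabla f_t^n(x_t^\star)$ to vanish. To see this, choose $x_\delta$ with $\nabla f_t(x_\delta)=-\delta g$ for $\delta>0$. The condition gives $\langle\nabla f_t^n(x_\delta),g\rangle\le0$. As $\delta\to0$ we have $x_\delta\to x_t^\star$, so $g=0$.

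### B. Computation and Scheduling

We use the protocol of [1]. Just before slot $t$, the server selects a set $S_t$ of at most $K$ *ready* devices. They upload their finished results. The server then chooses its decision $x_t$ and sends it to them, and each $n\in S_t$ starts computing $\nabla f_t^n(x_t)$.

In every slot from $t$ onward, the computation finishes with probability $p_n\in(0,1]$, independently across slots and devices. The device then remains ready until it is selected again. Initially all devices are ready and have nothing to upload. The AoI is $\tau_t^n=1$ if $t=1$ or $n\in S_t$, and $\tau_t^n=\tau_{t-1}^n+1$ otherwise.

An *algorithm* is any non-anticipative, possibly randomized, rule for choosing both $S_t$ and $x_t$. It may know $T$, $d$ and all the parameters above.

### C. Performance Metrics

The tracking error and the dynamic regret per slot of an algorithm are

$$
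\mathcal E=\limsup_{T\to\infty}\ \sup\ \frac1T\sum_{t=1}^T\mathbb E\|x_t-x_t^\star\|^2,\qquad
\mathcal R=\limsup_{T\to\infty}\ \sup\ \frac1T\sum_{t=1}^T\mathbb E[f_t(x_t)-f_t^\star], \tag{1}
$$

where the suprema are over all $d$ and all admissible losses. Let $\mathcal E^\star$ and $\mathcal R^\star$ be their infima over all algorithms. Throughout, $o(1)$ refers to $\Delta\to0$ with all other parameters fixed.

Define

$$
A=\min\Big\{\sum_n\frac{w_n^2}{r_n}\ :\ 0\le r_n\le p_n,\ \sum_nr_n\le K\Big\}, \tag{2}
$$

and let $r^\star$ be the minimizer. We have $A\ge\sum_nw_n^2/p_n$, and $A\ge1/K$ by the Cauchy–Schwarz inequality. The choice $r_n=\min\{p_n,Kw_n\}$ gives $A\le1/K+\sum_nw_n^2/p_n$. Finally, let

$$
\Phi(V)=\sqrt{\frac{2\Delta\zeta^2V}{\mu^3}},\qquad \chi=K\max_nw_n .
$$

## IV. The Minimax Tracking Error

### A. Main Result

Let $c_1=8$. For $K\ge2$, let $c_K=\min\{8,\ (1+2k)/(1-k)^3\}$ with $k=K^{-1/3}$. Thus $c_K\to1$ as $K\to\infty$.

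**Theorem 1.** For all weights and completion probabilities with $\chi<1$,

$$
(1-\chi)^{3/2}-o(1)\ \le\ \frac{\mathcal E^\star}{\Phi(A)}\ \le\ \sqrt{c_K}+o(1), \tag{3}
$$

and $\frac\mu2\mathcal E^\star\le\mathcal R^\star\le(\sqrt{c_K}+o(1))\,\mu\,\Phi(A)$. If $w_n=1/N$ and $p_n=1$ for all $n$, then for every $K<N$,

$$
\mathcal E^\star=(1+o(1))\,\Phi\Big(\frac{N-K}{K(N-1)}\Big). \tag{4}
$$

The lower bounds hold even if each $n\in S_t$ reveals its entire function $f_t^n$ at once.

We prove the theorem in Sections IV-B to IV-D. It has the following meaning in terms of age. Let OPT be the infimum, over scheduling policies, of $\limsup_T\frac1T\sum_{t,n}w_n^2\,\mathbb E\tau_t^n$. This is the objective of [1] with AoI weights $w_n^2$.

**Corollary 1.** We have $A/2\le\mathrm{OPT}\le2A$. Hence, for $\chi\le1/2$ and sufficiently small $\Delta$,

$$
\mathcal E^\star=\Theta\Big(\zeta\sqrt{\Delta\,\mathrm{OPT}/\mu^3}\Big),\qquad
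\mathcal R^\star=\Theta\Big(\zeta\sqrt{\Delta\,\mathrm{OPT}/\mu}\Big),
$$

with absolute constants.

*Proof:* Let $D_n$ be the number of selections of device $n$ in $T$ slots. Every selection after the first requires a completion, so

$$
\bar r_n=\max\{\mathbb ED_n-1,0\}/T\quad\text{is feasible in (2).} \tag{5}
$$

The age of device $n$ runs through $1,\dots,I$ on each of at most $D_n+1$ intervals whose lengths $I$ sum to $T$. As in [6], Jensen's inequality gives $\frac1T\sum_t\mathbb E\tau_t^n\ge1/(2\bar r_n+4/T)$. Letting $T\to\infty$ yields $\mathrm{OPT}\ge A/2$. Conversely, Lemmas 1 and 2 below give a policy that selects $n$ independently in each slot with probability at least $r_n^\star/2$. Its expected age is at most $2/r_n^\star$. ∎

### B. The WISP Scheduling Policy

The main idea is to make a ready device look like a busy one. Fix request probabilities $0<\rho_n\le p_n$. Let $r_n$ be the resulting selection probability, given in Lemma 1.

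---

**Algorithm 1** WISP: central server's algorithm

Initialize $x_1=0$. Before each slot $t$:

1. Form a request set $Q_t$ using independent coins. A device that finished in slot $t-1$ joins with probability $\rho_n/p_n$. Any other ready device joins with probability $\rho_n$. A busy device does not join.
2. Let $S_t=Q_t$ if $|Q_t|\le K$. Otherwise let $S_t$ be a uniformly random $K$-subset of $Q_t$.
3. Receive the finished gradient $g^n$ from each $n\in S_t$, with $g^n=0$ at a first selection. Send $x_t$ to these devices.
4. Set
$$
x_{t+1}=x_t-\eta\sum_{n\in S_t}\frac{w_n}{r_n}g^n. \tag{6}
$$

---

The uploads of $S_t$ enter $x_{t+1}$ and not $x_t$. This keeps $x_t$ independent of the set of devices that evaluate it.

**Lemma 1.** The sets $S_1,S_2,\dots$ are i.i.d. Device $n$ is selected with probability $r_n=\rho_n\mathbb E\min\{1,K/(1+Y_n)\}$, where $Y_n$ is a sum of independent Bernoulli$(\rho_m)$ variables over $m\ne n$.

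*Proof:* Condition on the history through the selection of $S_{t-1}$. A device that computes during slot $t-1$ joins $Q_t$ with probability $p_n\cdot\rho_n/p_n=\rho_n$. An idle device joins with the same probability. These events are independent across devices. Hence the conditional laws of $Q_t$ and $S_t$ do not depend on the history. The formula follows from Step 2. ∎

We say that a random set $S$ with $r_n=\mathbb P\{n\in S\}>0$ has *variance at most $V$* if

$$
\mathbb E\Big\|\sum_{n\in S}\frac{w_n}{r_n}g_n\Big\|^2\le V\quad\text{whenever }\ \|g_n\|\le1\ \text{for all }n\ \text{ and }\ \sum_nw_ng_n=0. \tag{7}
$$

**Lemma 2.** If $\rho=r^\star$, then $r_n\ge r_n^\star/2$ and $S_t$ has variance at most $8A$. If $K\ge2$ and $\rho=(1-k)r^\star$, then $S_t$ has variance at most $A(1+2k)/(1-k)^3$.

*Proof:* Give the devices independent uniform priorities, and let $S$ consist of the first $K$ members of $Q$, or all of them if $|Q|\le K$. Put $v_n=w_ng_n/r_n$ and $F=\sum_{n\in S}v_n$, so that $\mathbb EF=0$. Let $F_n$ be the value of $F$ after deleting $n$ from $Q$. It does not depend on the request or priority of $n$. The Efron–Stein inequality [22, Theorem 3.1], applied to each coordinate, gives $\mathbb E\|F\|^2\le\sum_n\mathbb E\|F-F_n\|^2$.

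If $n\notin S$, then $F-F_n=0$. If $n\in S$ and $|Q|\le K$, then $F-F_n=v_n$. Otherwise $F-F_n=v_n-v_m$, where $m$ is the $(K+1)$-th member of $Q$. Given such a $Q$, the quantities $K\|v_m\|^2$ and $\sum_{n\in S}\|v_n\|^2$ have the same expectation. Using $\|v_n-v_m\|^2\le2\|v_n\|^2+2\|v_m\|^2$, we obtain

$$
\mathbb E\|F\|^2\le\sum_n\frac{w_n^2}{r_n^2}\Big(r_n+3\,\mathbb P\{n\in S,\ |Q|>K\}\Big). \tag{8}
$$

For $\rho=r^\star$ we have $\mathbb EY_n\le K$, and Jensen's inequality gives $r_n\ge\rho_n\mathbb E[K/(K+Y_n)]\ge\rho_n/2$. Then (8) is at most $4\sum_nw_n^2/r_n\le8A$.

For $\rho=(1-k)r^\star$, Chebyshev's inequality gives $\mathbb P\{Y_n\ge K\}\le K/(kK)^2=k$. So $r_n\ge(1-k)\rho_n$, and the probability in (8) is at most $k\rho_n$. Then (8) is at most $\frac{1+2k}{(1-k)^2}\sum_nw_n^2/\rho_n$, as claimed. ∎

**Remark 2.** *(Time-Varying Speeds and Weights)* Lemma 1 also holds for history-dependent completion probabilities $p_t^n\ge p_n$, provided that they are known and completions are conditionally independent. Step 1 then uses $\rho_n/p_{t-1}^n$. Weights $w_t^n\le bw_n$ that are fixed in advance can be handled by replacing $f_t^n$ with $(w_t^n/w_n)f_t^n$ and $(L,\zeta)$ with $(bL,b\zeta)$. This is valid because Lemma 3 uses strong convexity only for $f_t$.

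### C. Upper Bound via Future Minimizers

**Lemma 3.** Suppose that the sets $S_t$ are i.i.d. with variance at most $V$, where $V>0$. Then update (6) with $\eta=\sqrt{2\Delta/(\mu\zeta^2V)}$ satisfies $\mathcal E\le(1+o(1))\Phi(V)$ and $\mathcal R\le(1+o(1))\mu\Phi(V)$.

*Proof:* See Appendix A. The proof compares each iterate with all later minimizers, with geometrically decaying weights. ∎

*Proof of the upper bounds in Theorem 1:* Lemmas 1–3 give those for general networks. For (4), all devices are always ready, so we may take independent uniform $K$-subsets. The variance formula for sampling without replacement gives (7) with $V=(N-K)/(K(N-1))$. ∎

### D. Lower Bound via Masking

We hide a movement of the optimum behind changes of the local losses that cancel in the global loss.

A *noise model* is a scalar array $(\xi_t^n)$ that is a linear function of independent standard normal variables, called innovations. Put $\tilde\xi_t^n=\xi_t^n-\sum_mw_m\xi_t^m$. We require

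$$
\sup_{t,n}\operatorname{Var}\tilde\xi_t^n<\zeta^2/\mu^2. \tag{9}
$$

Fix numbers $a_n$ with $\sum_nw_na_n=1$. We say that $J_1,\dots,J_T\ge0$ *mask* a schedule $S_1,\dots,S_T$ at rate $\lambda\in(0,1)$ if the following holds. For every $t\le T$, one can assign values to the innovations, with squared norm at most $\sum_{s\le t}\lambda^{2(t-s)}J_s$, so that

$$
\tilde\xi_s^n=\lambda^{t-s}a_n\qquad\text{for all }s\le t,\ n\in S_s. \tag{10}
$$

**Lemma 4.** Fix a noise model, numbers $a_n$, a rate $\lambda_0<1$ and a constant $\bar J>0$, all independent of $\Delta$. Suppose that each schedule is assigned numbers $J_t$ that mask it at every rate in $[\lambda_0,1)$. Then every algorithm with $\limsup_T\sup\mathbb E[\frac1T\sum_tJ_t]\le\bar J$, where the supremum is as in (1), satisfies

$$
\mathcal E\ge(1-o(1))\sqrt{2\Delta/(\mu\bar J)}.
$$

This holds uniformly over such algorithms, even if the selected functions are revealed entirely and at once.

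*Proof:* See Appendix B. ∎

*Proof of the lower bounds in Theorem 1:* Let the $\xi_t^n$ be independent $\mathcal N(0,\sigma^2)$, and let $a_n=w_n/(Ar_n^\star)$. Then

$$
\operatorname{Var}\tilde\xi_t^n=\sigma^2\Big(1-2w_n+\sum_mw_m^2\Big)\le\frac{\sigma^2}{1-\chi},
$$

so (9) holds for every $\sigma^2<(1-\chi)\zeta^2/\mu^2$.

For a set $S$ with $|S|\le K$, write $w(S)=\sum_{n\in S}w_n$ and $c=\sum_{n\in S}w_na_n/(1-w(S))$. Define $v_n=a_n+c$ on $S$ and $v_n=0$ elsewhere. Then $\sum_mw_mv_m=c$, so $v_n-\sum_mw_mv_m=a_n$ on $S$. Writing $a_S$ for the restriction of $a$ to $S$, the Cauchy–Schwarz inequality gives

$$
\|v\|\le\|a_S\|+\sqrt K\,c\le\|a_S\|\Big(1+\frac{\chi}{1-\chi}\Big)=\frac{\|a_S\|}{1-\chi}.
$$

Setting $\xi_s=\lambda^{t-s}v$, with $v$ built from $S_s$, achieves (10). So the schedule is masked by

$$
J_t=\frac{1}{\sigma^2(1-\chi)^2}\sum_{n\in S_t}a_n^2.
$$

First-order optimality in (2) gives $\sum_nr_nw_n^2/(r_n^\star)^2\le A$ for every feasible $r$, that is, $\sum_nr_na_n^2\le1/A$. By (5), every algorithm satisfies the hypothesis of Lemma 4 with $\bar J=1/(A\sigma^2(1-\chi)^2)$. Letting $\sigma^2$ increase to its limit proves (3). Strong convexity gives $\mathcal R^\star\ge\mu\mathcal E^\star/2$.

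For (4), take $a_n=1$. Now $\operatorname{Var}\tilde\xi_t^n=\sigma^2(N-1)/N$. Use instead

$$
v_n=1\ \text{ on }S,\qquad v_n=-\frac{|S|}{N-|S|}\ \text{ off }S. \tag{11}
$$

This vector has mean zero and $\|v\|^2\le KN/(N-K)$. Apply Lemma 4 with $\bar J=KN/((N-K)\sigma^2)$, and let $\sigma^2\uparrow N\zeta^2/((N-1)\mu^2)$. ∎

The rate persists under the stronger drift condition of [1].

**Proposition 1.** Let $\chi\le1/2$ and $L\ge3\mu$, and let each upload be one gradient, as in Section III-B. If Assumption 3 is imposed on all of $\mathbb R^d$, then still $\mathcal E^\star\ge c\,\Phi(1/K)$ for small $\Delta$, with an absolute constant $c>0$.

*Proof:* See Appendix C. ∎

When $p_n\ge Kw_n$ for all $n$, we have $A=1/K$. WISP is then optimal up to an absolute constant in that smaller class as well.

## V. Application to Age-Optimal Scheduling

Corollary 1 relates two optimal *values*. We now show that the corresponding optimal *policies* differ.

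### A. Deterministic Algorithms

**Proposition 2.** Let $p_n=1$ for all $n$ and $\chi\le1/2$. Every deterministic algorithm has $\mathcal E\ge\zeta^2/\mu^2$, even if $d=1$ and the global loss never changes.

*Proof:* Run the algorithm with all losses equal to $\mu x^2/2$, and record $S_t$ and $x_t$. For $\theta=\pm\zeta/\mu$, keep these losses for $n\in S_t$, and give every other device the loss $\mu x^2/2-\mu\theta x/(1-w(S_t))$. The algorithm sees the same uploads, and $f_t(x)=\mu x^2/2-\mu\theta x$ for every $t$.

The local gradients at $\theta$ have magnitude $\zeta$ or $\zeta w(S_t)/(1-w(S_t))\le\zeta$, so both instances are admissible. The average of $(x_t-\theta)^2$ over the two signs is at least $\zeta^2/\mu^2$. ∎

Every local minimizer lies within $\zeta/\mu$ of $x_t^\star$, so this error is no better than that of a single device's minimizer. The proposition covers AIMWeL with deterministic tie-breaking and any weight limits.

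### B. The Trade-off between Age and Tracking Error

For the rest of this section, let $w_n=1/N$ and let $M=N/K\ge2$ be an integer. The long-run mean age is then at least $(M+1)/2$, with equality for round robin when all $p_n=1$. An algorithm has *excess age at most $\varepsilon$* if

$$
\limsup_{T\to\infty}\ \sup\ \frac1{NT}\sum_{t,n}\mathbb E\tau_t^n\le\frac{(1+\varepsilon)M+1}{2}. \tag{12}
$$

Let $\mathcal E_\varepsilon^\star$ be the infimum of $\mathcal E$ over such algorithms. Without this constraint, and with $p_n=1$, the optimum is $\Theta(\Phi(1/K))$ by (4).

**Theorem 2.** For all completion probabilities and all $0<\varepsilon\le1$,

$$
\mathcal E_\varepsilon^\star\ge\Big(\frac1{41}-o(1)\Big)\,\varepsilon^{-1/4}\,\Phi(1/K). \tag{13}
$$

If $p_n=1$ for all $n$ and $M^{-2}\le\varepsilon\le1$, then

$$
\mathcal E_\varepsilon^\star\le(14+o(1))\,\varepsilon^{-1/4}\,\Phi(1/K). \tag{14}
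$$

*Proof of (13):* We let each local loss oscillate with period close to $M$.

***Step 1: Noise model.*** Put $\omega=2\pi/M$, $\gamma=\sqrt\varepsilon/M$, $\sigma=\zeta/(2\mu)$ and $a_n=1$. Let

$$
\xi_t^n=\sigma\big(W_t^n+\operatorname{Re}Z_t^n\big),\qquad Z_t^n=(1-\gamma)e^{i\omega}Z_{t-1}^n+\sqrt{2\gamma-\gamma^2}\;U_t^n .
$$

The innovations are the $W_t^n$ and the real and imaginary parts of $Z_1^n$ and of $U_t^n$, $t\ge2$. Then $\operatorname{Var}\tilde\xi_t^n\le2\sigma^2$, so (9) holds.

***Step 2: Low age forces regular gaps.*** Fix a schedule, and define $\hat\varepsilon$ by writing its mean age over the $T$ slots as $((1+\hat\varepsilon)M+1)/2$. For each device, split $\{1,\dots,T\}$ into *gaps* on which its age runs through $1,\dots,I$. There are at most $KT+N$ gaps in total. Summing over all of them, we have $\sum I=NT$ and $\sum I^2=(1+\hat\varepsilon)MNT$. Hence

$$
\sum(I-M)^2\le\hat\varepsilon MNT+M^2N. \tag{15}
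$$

***Step 3: An oscillation that peaks at every selection.*** For a gap of device $n$ that starts in slot $l$ and has length $I$, choose $\beta\in[-\pi,\pi]$ with $\omega I+\beta\in2\pi\mathbb Z$. Then $|\beta|\le\omega\min\{I,|I-M|\}$. Define

$$
z_{l+j}^n=e^{i(\omega+\beta/I)j},\qquad0\le j<I.
$$

At $j=I$ this formula gives $1$, in agreement with the next gap. In particular, $z_t^n=1$ whenever $n\in S_t$.

Let $\delta_t^n=|z_t^n-e^{i\omega}z_{t-1}^n|$. A gap contributes at most $\beta^2/I$ to $\sum_t(\delta_t^n)^2$. Considering $I\ge M/2$ and $I<M/2$ separately gives $\beta^2/I\le2\omega^2(I-M)^2/M$. By (15),

$$
\frac1T\sum_{t\ge2}\sum_n(\delta_t^n)^2\le\frac{8\pi^2N\hat\varepsilon}{M^2}+O(1/T). \tag{16}
$$

***Step 4: The oscillations nearly cancel across devices.*** Let $m_t=\frac1N\sum_n\operatorname{Re}z_t^n$ and $u_t=\frac1N\sum_ne^{i\omega(\tau_t^n-1)}$. Within a gap, $|z_t^n-e^{i\omega(\tau_t^n-1)}|\le|\beta|$, and

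$$
I\beta^2\le(M+|I-M|)\beta^2\le6\pi^2(I-M)^2/M.
$$

By Jensen's inequality and (15), the time average of $(m_t-\operatorname{Re}u_t)^2$ is at most $6\pi^2\hat\varepsilon+O(1/T)$.

For $t>M$, each age in $\{1,\dots,M\}$ is held by at most $K$ devices. So the $j$-th smallest age is at least $\lceil j/K\rceil$. Since $\sum_{j=1}^Ne^{i\omega(\lceil j/K\rceil-1)}=0$, comparing the two sums term by term gives

$$
|u_t|^2\le|u_t|\le\omega\Big(\frac1N\sum_n\tau_t^n-\frac{M+1}2\Big).
$$

The time average of $|u_t|^2$ is therefore at most $\pi\hat\varepsilon+O(1/T)$. Altogether,

$$
\frac1T\sum_tm_t^2\le(12\pi^2+2\pi)\hat\varepsilon+O(1/T). \tag{17}
$$

***Step 5: Masking.*** Let $1-\gamma\le\lambda<1$ and $h_s=\lambda^{t-s}$. For $s\le t$, set $Z_s^n=h_sz_s^n/\sigma$ and $W_s=h_sm_sv/\sigma$, where $v$ is the vector (11) for $S_s$. Note that $\|v\|^2\le2K$. Set the later innovations to zero. For $n\in S_s$ we obtain $\tilde\xi_s^n=h_s(1-m_s)+h_sm_s=h_s$, which is (10).

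Since $|z_s^n-\lambda(1-\gamma)e^{i\omega}z_{s-1}^n|\le\delta_s^n+2\gamma$ and $2\gamma-\gamma^2\ge\gamma$, the schedule is masked by $J_1=(2K+N)/\sigma^2$ and

$$
J_s=\frac1{\sigma^2}\Big[2Km_s^2+\frac2\gamma\sum_n\big((\delta_s^n)^2+4\gamma^2\big)\Big],\qquad s\ge2.
$$

Take expectations in (16) and (17), and use (12). The limit superior in Lemma 4 is at most

$$
\frac K{\sigma^2}\Big[(24\pi^2+4\pi)\varepsilon+(16\pi^2+8)\sqrt\varepsilon\Big]\le\frac{41^2\mu^2K\sqrt\varepsilon}{\zeta^2}.
$$

Lemma 4 now gives (13). ∎

The bound (14) is proved in Appendix D. The policy that attains it is a round robin whose order moves gradually between independent random permutations.

### C. Serving the Oldest Ready Devices

With equal AoI weights and the weight limits switched off, AIMWeL selects the $K$ oldest ready devices. One might expect random computation times to supply enough randomness for this rule. They do not.

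**Corollary 2.** Let $p_n=p<1$ for all $n$, and suppose that $\varepsilon_0=(4MN+1/p)(1-p)^M\le1$. If the $K$ oldest ready devices are always selected, then every aggregation rule has

$$
\mathcal E\ge\Big(\frac1{41}-o(1)\Big)\varepsilon_0^{-1/4}\,\Phi(1/K).
$$

For fixed $p$ and $K$, this exceeds $\mathcal E^\star$ by a factor exponential in $M$.

*Proof:* Give each device an independent completion coin in every slot, and let $t>2M$. In each slot after the $M$-th, at least $K$ devices have age at least $M$.

Suppose that no device has a run of $M$ failed coins ending in one of the slots $t-M,\dots,t-1$. At the end of each of these slots, every device of age at least $M$ is ready, so $K$ such devices are selected. None is selected twice, and the mean age in slot $t$ is exactly $(M+1)/2$. The excluded event has probability at most $MN(1-p)^M$.

A ready device cannot be passed over $M$ times in a row, since this would require $KM=N$ distinct other devices. Hence $\tau_t^n>M+j$ requires $j$ failed coins ending in slot $t-M$, which has probability $(1-p)^j$. It follows that $\mathbb E\max\{\tau_t^n-2M,0\}\le(1-p)^M/p$.

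The expected mean age therefore exceeds $(M+1)/2$ by at most $(2M^2N+1/p)(1-p)^M\le\varepsilon_0M/2$, and (13) applies. Finally, $A=1/K$ once $M\ge1/p$. ∎

**Remark 3.** *(Scope)* Theorems 1 and 2 are worst-case, dimension-free statements for small drift. How small $\Delta$ must be depends on the network, on $L/\mu$ and on $\varepsilon$. In particular, Corollary 2 does not assert an exponential loss at a fixed $\Delta$. The lower bounds also rely on the protocol of [1], in which a device evaluates the loss of the slot in which it receives the decision. If devices store past losses, they can all evaluate a common slot, and our bounds do not apply.

## VI. Conclusions

For small drift, the minimax tracking error of semi-asynchronous online distributed optimization is proportional to the square root of the drift times the optimal AoI, with squared loss weights as the AoI weights. WISP attains it up to an absolute constant that tends to one in large networks. Minimizing age more tightly is harmful: in symmetric networks, a relative excess age of $\varepsilon$ costs a factor $\Theta(\varepsilon^{-1/4})$ under the best aggregation rule. The trade-off for unequal weights remains open, as does the minimax error when the completion probabilities vary and are unknown.

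## Appendix A: Proof of Lemma 3

A bar denotes the average of an expectation over $t\le T$. Implied constants do not depend on $T$, $d$ or the losses. Those in $O(1/T)$ terms may depend on $\eta$.

***Step 1: Virtual iterates.*** Define

$$
\hat g_t=\sum_{n\in S_t}\frac{w_n}{r_n}\nabla f_t^n(x_t),\qquad y_1=0,\qquad y_{t+1}=y_t-\eta\hat g_t .
$$

Both $x_t$ and $y_t$ are determined by $S_1,\dots,S_{t-1}$. Given these sets, $\hat g_t$ has mean $\nabla f_t(x_t)$. Put

$$
\Lambda=\sum_n\frac{w_n}{r_n},\qquad X=\overline{\|x_t-x_t^\star\|^2},\qquad b=\overline{\|x_t-y_t\|^2}.
$$

Split each local gradient into its value at $x_t^\star$ and a remainder of norm at most $L\|x_t-x_t^\star\|$. By (7) and Minkowski's inequality,

$$
\overline{\|\hat g_t\|^2}\le\big(\zeta\sqrt V+L\Lambda\sqrt X\big)^2. \tag{18}
$$

Only the latest gradient of each device is missing from $x_t$. That is, $x_t-y_t=\eta\sum_n(w_n/r_n)\nabla f_{l_n}^n(x_{l_n})$, where $l_n$ is the last slot before $t$ in which $n$ was selected. The term is absent if there is no such slot.

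Given $S_1,\dots,S_{l-1}$, the event $l_n=l$ has probability $r_n(1-r_n)^{t-1-l}$. These probabilities sum to at most one over $t>l$. Jensen's inequality then gives

$$
b\le\eta^2\Lambda^2\big(\zeta+L\sqrt X\big)^2. \tag{19}
$$

***Step 2: One-slot inequality.*** Fix $\delta\in(0,1)$ and let $\alpha=(1-\delta)\eta\mu$, which is less than one for small $\Delta$. For any fixed $u$, strong convexity, smoothness and Young's inequality give

$$
\langle\nabla f_t(x_t),y_t-u\rangle\ge f_t(y_t)-f_t(u)+\frac{(1-\delta)\mu}2\|y_t-u\|^2-\frac{L^2}{2\delta\mu}\|x_t-y_t\|^2.
$$

Consequently,

$$
\mathbb E\|y_{t+1}-u\|^2\le(1-\alpha)\mathbb E\|y_t-u\|^2-2\eta\,\mathbb E[f_t(y_t)-f_t(u)]+e_t, \tag{20}
$$

where $e_t=\eta^2\mathbb E\|\hat g_t\|^2+\frac{\eta L^2}{\delta\mu}\mathbb E\|x_t-y_t\|^2$.

***Step 3: Comparison with later minimizers.*** Let $G_t=\mathbb E[f_t(y_t)-f_t^\star]$. For $t<s$, Assumption 3 gives $f_t(x_s^\star)\le f_s^\star+\Delta(s-t)$. Unrolling (20) with $u=x_s^\star$ yields

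$$
\begin{aligned}
&\mathbb E\|y_s-x_s^\star\|^2+2\eta\sum_{t<s}(1-\alpha)^{s-1-t}G_t\\
&\quad\le(1-\alpha)^{s-1}\|x_s^\star\|^2+\sum_{t<s}(1-\alpha)^{s-1-t}\Big[e_t+2\eta\big(\Delta(s-t)+f_s^\star-f_t^\star\big)\Big].
\end{aligned}
$$

Average over $s\le T$. For each lag $j=s-t$, the differences $f_s^\star-f_t^\star$ telescope to at most $2j\Gamma\zeta^2/\mu$. Since $\sum_{j\ge1}j(1-\alpha)^{j-1}=\alpha^{-2}$ and $2\eta/\alpha\ge2/\mu$, we obtain

$$
\overline{\|y_t-x_t^\star\|^2}+\frac2{\mu T}\sum_t\big(1-(1-\alpha)^{T-t}\big)G_t\le\frac{\bar e}\alpha+\frac{2\eta\Delta}{\alpha^2}+O(1/T). \tag{21}
$$

***Step 4: Conclusion.*** We have $\Delta=\Theta(\eta^2)$ and $X\le2\,\overline{\|y_t-x_t^\star\|^2}+2b$. So (18), (19) and (21) imply $X\le O(\eta)(1+X)+O(1/T)$. As $X$ is finite, it follows for small $\eta$ and then large $T$ that $X=O(\eta)$ and $b=O(\eta^2)$. Substituting these back, the right side of (21) is at most

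$$
\frac1{(1-\delta)^2}\Big(\frac{\eta\zeta^2V}\mu+\frac{2\Delta}{\eta\mu^2}\Big)+o(\eta)=\frac{2\Phi(V)}{(1-\delta)^2}+o(\eta).
$$

To remove the factors $1-(1-\alpha)^{T-t}$, repeat the last losses for $\lceil\sqrt T\rceil$ further slots. Apply (21) to this longer admissible sequence, and drop the added nonnegative terms on the left.

Smoothness gives $\sqrt{f_t(x_t)-f_t^\star}\le\sqrt{f_t(y_t)-f_t^\star}+\sqrt{L/2}\,\|x_t-y_t\|$. Since $b=o(\eta)$, Minkowski's inequality lets us replace $y_t$ by $x_t$ at a cost of $o(\eta)$. As $\delta$ is arbitrary,

$$
\limsup_{T\to\infty}\ \sup\Big[\overline{\|x_t-x_t^\star\|^2}+\frac2\mu\,\overline{f_t(x_t)-f_t^\star}\Big]\le(2+o(1))\Phi(V).
$$

By strong convexity, the second term in brackets is at least the first. Both claims follow. ∎

## Appendix B: Proof of Lemma 4

***Step 1: The prior.*** Fix $\delta\in(0,1)$. By (9), we can choose $R\in(0,\zeta/\mu)$, independent of $\Delta$, such that

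$$
\sup_{t,n}\big[(a_n-1)^2R^2+\operatorname{Var}\tilde\xi_t^n\big]<\zeta^2/\mu^2.
$$

Put $\phi=1-(1-\delta)\Delta/(\mu R^2)$ and $q=R^2(1-\phi^2)$. Let

$$
\theta_1=R\nu_1,\qquad\theta_{t+1}=\phi\theta_t+\sqrt q\,\nu_{t+1},
$$

where the $\nu_t$ are further independent standard normal innovations. Form vectors in $\mathbb R^d$ from $d$ independent copies of $(\theta,\tilde\xi)$, each scaled by $d^{-1/2}$, and keep the same symbols. Define

$$
f_t^n(x)=\frac\mu2\|x\|^2-\mu\langle a_n\theta_t+\tilde\xi_t^n,x\rangle .
$$

Then $f_t(x)=\frac\mu2\|x\|^2-\mu\langle\theta_t,x\rangle$ and $x_t^\star=\theta_t$.

For fixed $T$ and $d\to\infty$, all inner products of these vectors converge in probability to the scalar covariances. By the choice of $R$, Assumptions 2 and 4 hold with probability tending to one. The function $f_{t+1}-f_t$ is linear, so Assumption 3 need only be checked at the points $\theta_s$. There its magnitude converges to

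$$
\mu R^2\big|\phi^{|t+1-s|}-\phi^{|t-s|}\big|\le(1-\delta)\Delta.
$$

Thus, with probability tending to one, the losses are admissible and $\max_t\|\theta_t\|\le2R$.

Extend the algorithm to other inputs in any way that respects the protocol. On the event just described, projecting $x_t$ onto the ball of radius $2R$ does not increase its error. Off this event, the projected error contributes a vanishing amount as $d\to\infty$, by the Cauchy–Schwarz inequality. Hence the supremum in (1) is at least the Bayes error, up to a term that vanishes with $d$. For fixed $T$ there are finitely many schedules, so the $J_t$ are bounded, and the hypothesis on their mean also transfers to the prior.

***Step 2: Posterior variance.*** Condition on the algorithm's randomness and on all completion coins, which are independent of the losses. Reveal $a_n\theta_s+\tilde\xi_s^n$ for all $s\le t$ and $n\in S_s$. This information determines $x_t$.

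Each $S_s$ is a function of earlier observations. By induction on $s$, the posterior is the same as if the realized schedule had been fixed in advance. In each coordinate, before scaling, the posterior covariance of the innovations is the orthogonal projection onto the kernel of the observation map.

Let $P_t$ be the resulting posterior mean-square error of $\theta_t$. In the scalar model, it is the squared norm of the linear functional $\theta_t$ restricted to that kernel. So any innovation vector of squared norm at most $C_t$ that gives $\theta_t=1$ and makes all observations zero certifies $P_t\ge1/C_t$.

Take $\theta_s=\lambda^{t-s}$ for $s\le t$, together with the negative of the assignment in (10). All observations vanish, and we may use

$$
C_t=\frac{\lambda^{2(t-1)}}{R^2}+\sum_{s\le t}\lambda^{2(t-s)}\Big(\frac{(1-\phi\lambda)^2}q+J_s\Big).
$$

This holds for every realized schedule, so it does not matter that $J_s$ may depend on later selections.

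***Step 3: Averaging.*** Apply Jensen's inequality over $t$ and over the schedule. Letting $d\to\infty$ and then $T\to\infty$ gives

$$
\mathcal E\ge\frac{1-\lambda^2}{(1-\phi\lambda)^2/q+\bar J}.
$$

Choose $1-\lambda=\sqrt{q\bar J}$, so that $\lambda\ge\lambda_0$ for small $\Delta$. Since $1-\phi=O(\Delta)$, the right side equals $(1-o(1))\sqrt{q/\bar J}$. Finally, $q=(2-o(1))(1-\delta)\Delta/\mu$, and $\delta$ is arbitrary. ∎

## Appendix C: Proof of Proposition 1

Fix a smooth function $\psi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The map $\varphi_0(x)=\psi(\|x\|)x$ and its first two derivatives are bounded in operator norm by some $C\ge1$ that does not depend on $d$. Put

$$
\sigma=\frac\zeta{4\mu},\qquad H=\Big\lfloor\sigma\sqrt{\frac{2\mu}{K\Delta}}\Big\rfloor,\qquad R^2=\frac{\Delta H}{16C^2\mu},\qquad\varphi(x)=4CR\,\varphi_0\Big(\frac x{4CR}\Big).
$$

Split time into windows of $2H$ slots. In each window draw an independent $\vartheta\sim\mathcal N(0,R^2I_d/d)$ and set $\theta_t=b_t\vartheta$, where $b_t$ runs through $0,\frac1H,\dots,1,\dots,\frac1H$. With independent $\xi_t^n\sim\mathcal N(0,\sigma^2I_d/d)$, let

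$$
f_t^n(x)=\mu\|x\|^2-2\mu\langle\theta_t,\varphi(x)\rangle-2\mu\langle\tilde\xi_t^n,x\rangle .
$$

As $d\to\infty$, every $\vartheta$ has norm at most $2R$ with probability tending to one. On this event the Hessians lie between $\mu I_d$ and $3\mu I_d$, the minimizer is $x_t^\star=\theta_t$, and on all of $\mathbb R^d$,

$$
|f_{t+1}-f_t|\le2\mu\cdot\frac{2R}H\cdot4C^2R=\Delta.
$$

Assumptions 2 and 4 also hold with probability tending to one, because $4\mu^2\,\mathbb E\|\tilde\xi_t^n\|^2\le\zeta^2/2$ and $R$ is small when $\Delta$ is.

The gradient of $n\in S_t$ reveals $b_tD\varphi(x_t)^{\top}\vartheta+\tilde\xi_t^n$. For $u\in\mathbb R^N$ supported on $S_t$, restricting to $S_t$ gives $\|u-(\sum_nu_n)w\|\ge(1-\chi)\|u\|$. So the covariance of the observed noise in a slot is at least $\sigma^2/(4d)$ times the identity.

For any adaptive choices, the posterior of $\vartheta$ is therefore Gaussian with precision at most $d(R^{-2}+8HKC^2/\sigma^2)\le2d/R^2$. The Bayes error in slot $t$ is at least $b_t^2R^2/2$, and $b_t^2$ averages at least $1/3$ over a window. As in Step 1 of Appendix B, we conclude that $\mathcal E\ge R^2/6$. For small $\Delta$ this is at least an absolute constant times $\Phi(1/K)$. ∎

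## Appendix D: Proof of (14)

***Step 1: The schedule.*** Let $m=\lfloor M\sqrt\varepsilon\rfloor\ge1$ and $B=\max\{2,\lceil M/m\rceil\}$, so that $B\le3/\sqrt\varepsilon$. A *round* has $M$ slots and selects all devices in the order of a list, $K$ per slot. An *epoch* has $B$ rounds, hence $H=BM$ slots.

The first round of epoch $j$ uses an independent uniformly random list $\pi_j$. After each round of that epoch, apply $mK$ parallel steps of odd–even transposition sort toward $\pi_{j+1}$. Each step moves a device by at most one position, and $N$ steps sort any list [23, Sec. 5.3.4]. Since $BmK\ge N$, the list equals $\pi_{j+1}$ when the next epoch begins.

Each device is selected once per round, and its gaps satisfy $|I-M|\le m$. From $I^2=(I-M)^2+2MI-M^2$, its long-run mean age is at most $(M+1)/2+m^2/(2M)$. Thus (12) holds.

***Step 2: The decisions.*** Use one decision $y_j$ throughout epoch $j$, with $y_1=0$. Let $\hat g_j$ be the average of the $N$ gradients started in the first round. They are all uploaded by the end of the second round. Set $y_{j+1}=y_j-\eta\hat g_j$.

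The decision $y_j$ depends only on $\pi_1,\dots,\pi_{j-1}$. Given these lists, the mean of $\hat g_j$ is the average of $\nabla f_t(y_j)$ over the slots of the first round.

For a uniform permutation $\pi$ and any array of vectors $(g_{n,i})$, Hoeffding's variance formula [24] gives

$$
\mathbb E\Big\|\sum_ng_{n,\pi(n)}-\mathbb E\sum_ng_{n,\pi(n)}\Big\|^2\le\frac1{N-1}\sum_{n,i}\|g_{n,i}\|^2.
$$

Apply it to $g_{n,i}=\nabla f_t^n(x_t^\star)/N$, where $t$ is the slot of position $i$ in the first round. The mean is zero. Let $Y_j$ be the maximum of $\mathbb E\|y_j-x_s^\star\|^2$ over the slots $s$ of epoch $j$. By smoothness,

$$
\mathbb E\|\hat g_j\|^2\le\frac{2\zeta^2}{N-1}+2L^2Y_j.
$$

***Step 3: The error.*** Let slot $t$ lie in epoch $j$ and slot $s$ in epoch $\ell>j$. Assumption 3, applied at $x_s^\star$ and at $x_t^\star$, gives

$$
f_t(x_s^\star)-f_t^\star\le2\Delta(s-t)\le4\Delta H(\ell-j).
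$$

By strong convexity,

$$
\mathbb E\|y_{j+1}-x_s^\star\|^2\le(1-\eta\mu)\mathbb E\|y_j-x_s^\star\|^2+8\eta\Delta H(\ell-j)+\eta^2\mathbb E\|\hat g_j\|^2 .
$$

Unroll this over $j<\ell$, maximize over $s$ in epoch $\ell$, and average over the epochs. The average $\bar Y$ of the $Y_\ell$ satisfies

$$
\bar Y\le\frac{8\Delta H}{\eta\mu^2}+\frac{2\eta\zeta^2}{(N-1)\mu}+\frac{2\eta L^2}\mu\bar Y+O(1/T).
$$

Choose $\eta=\Theta(\sqrt\Delta)$ to equalize the first two terms. Since $H/(N-1)\le2B/K$,

$$
\mathcal E\le(8+o(1))\sqrt{\frac{\Delta H\zeta^2}{(N-1)\mu^3}}\le(8+o(1))\sqrt B\,\Phi(1/K).
$$

As $8\sqrt B\le8\sqrt3\,\varepsilon^{-1/4}<14\,\varepsilon^{-1/4}$, this proves (14). ∎
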